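# Oja's Notion of "More Scattered" and the Volumes of Halfspace Depth Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zuo and Serfling (2000) proved that Oja's scatter ordering implies the ordering by volumes of halfspace depth regions, provided that the map in Oja's definition is affine. This proviso is removed in every dimension $d\ge2$. The implication is then extended to a weaker form of Oja's ordering, which only asks that some coupling contract the volume of a random simplex almost surely. The extension holds if the support of the more scattered distribution is the closure of a connected open set. It also holds if that distribution has connected support and is not carried by countably many rectifiable curves, while the other distribution gives no mass to hyperplanes. None of these last three conditions can be omitted, in any dimension $d\ge2$. The main tool is a projective rigidity theorem for maps on sets which may have empty interior.

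*AMS Subject Classification:* Primary 62H05; Secondary 60E15, 51A05.

*Key words and phrases:* More scattered; Oja ordering; halfspace depth; coupling; projective transformation.

## 1 Introduction

Volume gives two affine invariant ways to compare the scatter of distributions on $\mathbf R^d$. One uses central regions, and the other uses simplices spanned by observations. Our subject is the question of when the second comparison implies the first.

Let $\Delta$ denote Lebesgue measure and $\Delta(x_0,\dots,x_d)$ the volume of the simplex with the indicated vertices. The halfspace depth of Tukey (1975) and its trimmed regions are
$$HD(x,P)=\inf\{P(H):H\ni x\text{ a closed halfspace}\},\qquad D^\alpha(P)=\{x:HD(x,P)\ge\alpha\}.$$

**Definition 1.1** (Zuo and Serfling (2000)) Write $P\overset{sc}{\ge}Q$ if $\Delta(D^\alpha(P))\ge\Delta(D^\alpha(Q))$ for all $\alpha>0$.

**Definition 1.2** (Oja (1983), as formulated in [10]) $P$ is *more scattered than $Q$ in Oja's sense* if $Q$ is the image of $P$ under a map $\phi:\mathbf R^d\to\mathbf R^d$ with
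$$\Delta(\phi(x_0),\dots,\phi(x_d))\le\Delta(x_0,\dots,x_d)\quad\text{for all }x_0,\dots,x_d\in\mathbf R^d.$$

Zuo and Serfling (2000, Theorem 3.3) showed that Definition 1.2 implies $P\overset{sc}{\ge}Q$ *when $\phi$ is affine*. We know of no later improvement. In Section 2 we introduce a weaker relation $P\overset{as}{\ge}Q$. It assumes no map, and it constrains only the simplices that arise in sampling. Section 3 develops the geometry, and Section 4 establishes the following for every $d\ge2$.

- For *arbitrary* $P$, $Q$ and $\phi$, Definition 1.2 implies $P\overset{sc}{\ge}Q$. (See Theorem 4.1.)
- The relation $P\overset{as}{\ge}Q$ already implies $P\overset{sc}{\ge}Q$ if the support of $P$ is the closure of a connected open set. It also does so if the support is connected, $P$ is not carried by countably many rectifiable curves, and $Q$ vanishes on hyperplanes. In both cases $Q$ is carried by a hyperplane or is a projective image of $P$, and the volumes of its depth regions are given by an exact formula. (See Theorem 4.2.)
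- Each of the three conditions in the second case is indispensable. (See Theorem 4.3.)

The first statement, and the case of open sets, rest on a variant of the classical fundamental theorem of projective geometry. See Shiffman (1995) for a version on open sets, and Artstein-Avidan and Slomka (2017) for other versions and the history. The closest probabilistic result is that of Goaoc, Hubard, de Joannis de Verclos, Sereni and Volec (2018). They consider compactly supported planar measures which charge no line and whose supports have interior points, and prove that the laws of the sample order types determine such a measure up to a projective map. They also observe that rigidity fails on convex curves, and they suggest dimension one as the dividing line. Our Theorem 3.2 holds in all dimensions $d\ge2$ and assumes no interior points, injectivity or preservation of orientation. It does require the domain to contain small connected sets everywhere.

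We end this section with notation. "Independent" always means affinely independent. A *rectifiable curve* is a Lipschitz image of $[0,1]$. Points $x$ are lifted to $\hat x=(x,1)\in\mathbf R^{d+1}$ and directions $v$ to $(v,0)$, so that affine functions can be evaluated on both. Square brackets denote the determinant of $d+1$ lifts. Thus $|[x_0,\dots,x_d]|=d!\,\Delta(x_0,\dots,x_d)$.

A *projective map* $T$ is given by $\widehat{Tx}=M\hat x/\ell(x)$, where $M$ is nonsingular and the *denominator* $\ell(x)$ is the last coordinate of $M\hat x$. It is defined where $\ell\neq0$. With the normalization $|\det M|=1$, which is in force in Sections 2 and 4,
$$\Delta(Tx_0,\dots,Tx_d)=\frac{\Delta(x_0,\dots,x_d)}{|\ell(x_0)\cdots\ell(x_d)|},\tag{1}$$
and the Jacobian of $T$ has modulus $|\ell|^{-(d+1)}$.

## 2 An almost sure notion of "more scattered"

**Definition 2.1** Write $P\overset{as}{\ge}Q$ if there is a random pair $(X,Y)$, with marginals $P$ and $Q$, whose i.i.d. copies $(X_i,Y_i)$ satisfy
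$$\Delta(Y_0,\dots,Y_d)\le\Delta(X_0,\dots,X_d)\quad\text{almost surely.}$$

Definition 1.2 clearly implies Definition 2.1. For the analogous ordering by contraction of distances, due to Giovagnoli and Wynn (1995), nothing is gained by such a change, because a contraction on a subset extends to all of $\mathbf R^d$. For volumes there are new comparable pairs, which come from the well-known projective invariance of halfspace depth.

**Theorem 2.1** *Let $Q$ be the image of $P$ under a projective map $T$ with $\ell\ge1$ on the support of $P$. Then $P\overset{as}{\ge}Q$, and for every $\alpha>0$*
$$D^\alpha(Q)=T(D^\alpha(P)),\qquad \Delta(D^\alpha(Q))=\int_{D^\alpha(P)}\frac{dx}{\ell(x)^{d+1}}\le\Delta(D^\alpha(P)).\tag{2}$$

PROOF. The first assertion follows from (1). Let $\ell'$ be the denominator belonging to $M^{-1}$. Then $T$ is a bijection of $\{\ell>0\}$ onto $\{\ell'>0\}$.

The depth $HD(x,P)$ is the infimum of $P(h\ge0)$ over affine functions $h$ with $h(x)\ge0$. The formula $h'(Tx)=h(x)/\ell(x)$ defines a bijection $h\mapsto h'$ of the affine functions. Hence $HD(Tx,Q)=HD(x,P)$ whenever $\ell(x)>0$. Points with $\ell'\le0$ have $Q$-depth zero, and points with $\ell<1$ have $P$-depth zero. A change of variables now gives (2). □

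**Example 2.1** Let $d\ge2$, let $P$ be uniform on $[0,1]^d$, and let $Tx=x/(1+x_1)$. Then $P\overset{as}{\ge}Q$. The support of $Q$ is a truncated pyramid, which is not an affine image of the cube. By Theorem 4.1 below, Definition 1.2 fails for this pair. □

Apart from degenerate cases, the coupling in Definition 2.1 comes from a map on the support.

**Lemma 2.1** (a) *Suppose that $\Gamma\subset\mathbf R^d\times\mathbf R^d$ satisfies $\Delta(y_0,\dots,y_d)\le\Delta(x_0,\dots,x_d)$ for all $(x_i,y_i)\in\Gamma$, and that its second projection lies in no hyperplane. Then $\Gamma$ is the graph of a map which is Lipschitz on bounded subsets of its domain.*

(b) *If $P\overset{as}{\ge}Q$ and $Q$ is not carried by a hyperplane, then $Y=\phi(X)$ almost surely, where $\phi$ is locally Lipschitz on the support $E$ of $P$ and increases the volume of no simplex with vertices in $E$.*

PROOF. (a) Choose $(p_i,q_i)\in\Gamma$ with $q_0,\dots,q_d$ independent. Then the $p_i$ are independent too. Take $(x,y),(x',y')\in\Gamma$, and let subscripts denote barycentric coordinates, relative to the $p_i$ for $x,x'$ and to the $q_i$ for $y,y'$. Replacing the $i$th and $j$th chosen pairs by these two gives
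$$|y_iy'_j-y_jy'_i|\le C|x_ix'_j-x_jx'_i|,\qquad C=\Delta(p_0,\dots,p_d)/\Delta(q_0,\dots,q_d).$$
Summation over $j$ yields $|y_i-y_i'|\le C\sum_j|x_ix_j'-x_jx_i'|$, which is $O(|x-x'|)$ on bounded sets.

(b) By continuity, the support $\Gamma$ of $(X,Y)$ satisfies the hypothesis of (a). Since $\Gamma$ is closed and the resulting map is bounded on bounded sets, its domain is closed. The domain therefore equals $E$. □

## 3 Rigidity of maps preserving affine dependence

Throughout this section $d\ge2$, the set $E\subset\mathbf R^d$ is closed, and $\phi:E\to\mathbf R^d$ is continuous with image in no hyperplane. We write $z^*=\phi(z)$, also for tuples, and assume that
$$[x_0,\dots,x_d]=0\ \Longrightarrow\ [x_0^*,\dots,x_d^*]=0\qquad(x_i\in E).\tag{3}$$
A shorter tuple with independent image can be completed to a $(d+1)$-tuple with independent image. So dependent tuples of every length have dependent images.

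**Theorem 3.1** *If $E$ is the closure of a connected open set $\Omega$ and $\phi$ is locally Lipschitz, then $\phi$ is the restriction of a projective map.*

PROOF. Let $\phi$ be differentiable at $x\in\Omega$, and let $z\in E$. The images of $x$, $x+h(z-x)$ and $z$ are collinear for small $h$. Hence
$$D\phi(x)(z-x)\ \text{ and }\ z^*-x^*\ \text{ are linearly dependent.}\tag{4}$$
As $\phi$ is not constant, Rademacher's theorem provides such an $x$ with $A=D\phi(x)\ne0$. By (4), $z^*-x^*$ is in the range of $A$ for a dense set of $z$, and hence for all $z\in E$. So $A$ is invertible.

After affine changes of variables, $x=x^*=0$ and $A=I$. Then $z^*=\mu(z)z$, where $\mu$ is continuous and $\mu(0)=1$. Choose a point of differentiability $p\ne0$ with $\mu(p)\ne0$. There $D\phi(p)h=\mu(p)h+\langle\nabla\mu(p),h\rangle p$. For $z$ not a multiple of $p$, statement (4) at $p$ becomes
$$\mu(z)\big(\mu(p)-\langle\nabla\mu(p),z-p\rangle\big)=\mu(p)^2.$$
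By continuity this holds on all of $E$. Thus $z^*=z/\ell(z)$, where $\ell$ is affine, $\ell(0)=1$, and $\ell$ has no zero on $E$. □

This argument is unavailable when $E$ has empty interior. A *portion* of a set is a nonempty relatively open subset. A *continuum* is a compact connected set with more than one point.

**Theorem 3.2** *Assume that*

$1^o$ *every portion of $E$ contains a continuum;*

$2^o$ *$E$ has a nonempty closed subset $F$, no portion of which lies in a rectifiable curve;*

$3^o$ *$\phi$ maps no portion of $E$ or of $F$ into a hyperplane.*

*Then $\phi$ is the restriction of a projective map.*

In place of differentiation we use long chains of points which alternate between two continua. Consecutive points of a chain are joined by hyperplanes taken alternately from two nearby pencils. Such zigzags are in the spirit of classical web geometry; see Blaschke and Bol (1938). They will be used twice, first to show that $E$ has enough hyperplane sections, and then to show that $\phi$ preserves cross ratios.

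Assume $1^o$–$3^o$ for the rest of the section. By $3^o$ and (3), no portion of $E$ or $F$ lies in a hyperplane. So any point of $E$ can be moved within $E$, by arbitrarily little, so that it and its image avoid finitely many given hyperplanes. The same holds for $F$. We use this freely to make tuples independent.

A hyperplane *crosses* a continuum if the continuum has points strictly on both sides. This is an open condition on the hyperplane, and it forces the two sets to meet.

In each member of a countable base of portions of $E$, fix a continuum and two distinct points $p,p'$ of it. Call these continua and pairs *marked*. Let $F_1$ consist of the points of $F$ lying on no line through a marked pair. It is a residual subset of $F$.

Given $x\in F_1$, call a tuple $S=(q_1,\dots,q_{d-2})$ *generic* if $(S,x,p,p')$ is independent for every marked pair. By Baire's theorem, generic tuples are dense in $E^j\times(\mathbf R^d)^{d-2-j}$ for each $j$. When $d=2$, the tuple $S$ is empty.

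**Lemma 3.1** *Let $x\in F_1$ and $p_1,\dots,p_k\in E$ be independent points of a hyperplane $H$. Then there are hyperplanes through $x$, arbitrarily near $H$, which cross continua $K_1,\dots,K_k\subset E$ lying in prescribed neighborhoods of $p_1,\dots,p_k$.*

PROOF. Suppose that $H$ crosses $K_1,\dots,K_{i-1}$ and contains the independent points $x,p_i,\dots,p_k$. Take a marked continuum $K_i$ very near $p_i$, with marked pair $p,p'$. Move $p_{i+1},\dots,p_k$ slightly so that $x,p,p',p_{i+1},\dots,p_k$ are independent. This is possible because there are at most $k+2\le d+1$ of these points.

Some hyperplane near $H$ then contains $x,(p+p')/2,p_{i+1},\dots,p_k$ and misses $p$. It crosses $K_i$, and it still crosses $K_1,\dots,K_{i-1}$. Induction on $i$ completes the proof. □

We next introduce coordinates. Let $(S,x,b)$ be independent, where $S$ has $d-2$ entries, and put $H=\operatorname{aff}(S,x,b)$. Choose linearly independent affine functions $\xi,\eta,\zeta$ which vanish on $S$ and take the values $(1,0,0)$ at $x$ and $(0,0,1)$ at $b$. Thus $H=\{\eta=0\}$. Where $\zeta\ne0$, put
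$$s=\xi/\zeta,\qquad t=\eta/\zeta.$$
For $y$ near $x$, put $\beta=\eta(y)/\xi(y)$, $\gamma=\zeta(y)/\xi(y)$ and
$$t_y=\frac{\eta-\beta\xi}{\zeta-\gamma\xi}=t-\frac{s(\beta-\gamma t)}{1-\gamma s}.$$
Then $t_x=t$. Where the values are defined, $t_y(z)=t_y(z')$ if and only if $(S,y,z,z')$ is dependent. If $x_n=x+r_nv_n$ with $r_n\to0$ and $v_n\to v$, then
$$t_{x_n}=t-r_n\big\{s\,(\eta(v)-t\zeta(v))+o(1)\big\},\tag{5}$$
uniformly where $s$ and $t$ are bounded.

**Lemma 3.2** *Let $x\in F_1$, let $S$ be generic, and let $b\in E$ with $(S,x,b)$ independent. Suppose that $H$ crosses a continuum $K\subset E$, and that $(S,x,a)$ and $(S,a,b)$ are independent for all $a\in K\cap H$.*

(a) *There are a point $a\in K\cap H$ with $s(a)\ne0$, and continua $A_m,B_m\subset E$ shrinking to $a,b$ respectively, such that $t(A_m)$ is a nondegenerate interval in the interior of $t(B_m)$.*

(b) *Let $x_n=x+r_nv_n$, where $0<r_n\to0$, $v_n\to v$ and $\eta(v)\ne0$. Let $m$ be large and let $J\subset t(A_m)$ be a nondegenerate compact interval. For all large $n$ there is a chain $a_1,b_1,\dots,a_N,b_N$, with $a_j\in A_m$ and $b_j\in B_m$, such that*
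$$t_{x_n}(a_j)=t_{x_n}(b_j),\qquad t(b_j)=t(a_{j+1})\quad(j<N\text{ in the latter}),\tag{6}$$
$$t(b_j)-t(a_j)=r_n\{-s(a)\eta(v)+e_j\},\qquad \lim_m\limsup_n\max_j|e_j|=0.\tag{7}$$
*The point $a_1$ does not depend on $n$, the value $t(a_1)$ is one endpoint of $J$, and $t(b_N)$ tends to the other endpoint as $n\to\infty$.*

PROOF. (a) Take marked continua $B_m$ shrinking to $b$. Since $S$ is generic, $t(B_m)$ is a nondegenerate interval. Choose $\tau_m$ in its interior, so that $\tau_m\to0$. For large $m$ the hyperplane $\{\eta=\tau_m\zeta\}$ crosses $K$, and hence contains some $c_m\in K$.

Passing to a subsequence, $c_m\to a\in K\cap H$. The independence assumptions give $\zeta(a)\ne0$ and $\xi(a)\ne0$. Hence $t(c_m)=\tau_m$ for large $m$. Take for $A_m$ a marked continuum sufficiently near $c_m$.

(b) Since $s(b)=t(b)=t(a)=0$, expansion (5) gives (7) for any $a_j\in A_m$ and $b_j\in B_m$ with $t_{x_n}(a_j)=t_{x_n}(b_j)$. So for large $m$, and then large $n$, all these increments have the sign of $-s(a)\eta(v)$ and are of exact order $r_n$. Also $t_{x_n}(A_m)\subset t_{x_n}(B_m)$ for large $n$, by (a), (5) and connectedness.

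Choose $a_1$ over the endpoint of $J$ from which the increments point into $J$. Given $a_j$, choose $b_j$ to satisfy (6). If $t(b_j)\in J$, choose $a_{j+1}$ to satisfy (6). Otherwise stop. □

Call $x\in F_1$ *rich* if, for each neighborhood $O$ of $x$ and each open set $U$ of hyperplanes with a member through $x$, some member of $U$ is spanned by $x$ and $d-1$ points of $E\cap O$.

**Lemma 3.3** *Rich points are dense in $F$.*

PROOF. Let $O\subset\mathbf R^d$ be open and let $U$ be an open set of hyperplanes. A *flag* of $(O,U)$ is a pair $(x,H)$ with $H\in U$ and $x\in F_1\cap O\cap H$. If flags exist, the *rank* of $(O,U)$ is the largest number of independent points in $E\cap O\cap H$, over all flags. We may always include $x$ among these points. Let $(O,U)$ have the smallest possible rank $k$. We show that $k=d$.

(a) *The case $k=1$ is impossible.* Take a flag $(x,H)$ and a unit normal $\nu$ of $H$. There are $\delta>0$ and an open ball $B\subset O$ about $x$ such that any $p,q\in B$ with $|\langle p-q,\nu\rangle|<\delta|p-q|$ lie on a common member of $U$. If $k=1$, then $|\langle p-q,\nu\rangle|\ge\delta|p-q|$ on $F_1\cap B$, and hence on $F\cap B$. So $F\cap B$ is a Lipschitz image of a bounded subset of $\mathbf R$, contrary to $2^o$.

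(b) *Suppose that $2\le k<d$. We construct a configuration for Lemma 3.2.* Take a flag and $k$ independent points attaining the rank, the first being the point of the flag. Surround them by open sets $O_0,\dots,O_{k-1}\subset O$ so small that any choice of one point from each is independent. By Lemma 3.1 there are continua $K_i\subset E\cap O_i$, $1\le i\le k-1$, such that $(O_0,U_0)$ has a flag, where $U_0$ consists of the members of $U$ crossing every $K_i$.

By minimality, $(O_0,U_0)$ has rank $k$. So it has a flag $(x,H)$ with independent points $x,z_1,\dots,z_{k-1}\in E\cap O_0\cap H$. Since $F$ has no isolated point, there are $x_n=x+r_nv_n\in F_1$ with $0<r_n\to0$ and unit vectors $v_n\to v$. Moving the $z_i$ and $H$ slightly, we may assume that $x+v\notin H$.

Pick $q_i\in K_i\cap H$ for $i\le k-2$, and put $S_0=(q_1,\dots,q_{k-2})$. For some $b$ among the $z_i$, the tuple $(S_0,x,b)$ is independent. Extend $S_0$ by $d-k$ points of $H$ to a tuple $S$ such that $(S,x,b)$ spans $H$. Now move $S$ slightly to make it generic, keeping $q_i\in E\cap O_i$ for $i\le k-2$, and replace $H$ by $\operatorname{aff}(S,x,b)$. We still have $H\in U_0$ and $x+v\notin H$. In particular $\eta(v)\ne0$.

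Put $K=K_{k-1}$. Every $a\in K\cap H$ lies in $\operatorname{aff}(S_0,x,b)$, because the rank is $k$. The tuples $(S_0,x,a)$ and $(S_0,a,b)$ are independent by the choice of the $O_i$, so they span this same subspace. Hence $(S,x,a)$ and $(S,a,b)$ span $H$, and Lemma 3.2 applies.

(c) *The chains force a portion of $E$ into a hyperplane.* Fix $m$ so large that $A_m\cup B_m\subset O$ and the following hold:

- $(S_0,x,x+v,z)$ is independent for $z\in A_m$;
- $\operatorname{aff}(S,y,z)$ is a member of $U$ for $z\in A_m\cup B_m$ and all $y$ near $x$.

Use the chains for $J=t(A_m)$. For large $n$, the point $x_n$ and the hyperplane $\operatorname{aff}(S,x_n,a_j)$ form a flag of $(O,U)$. This hyperplane contains $b_j$ and the $k$ independent points $S_0,x_n,a_j$, all in $E\cap O$. Therefore $b_j\in\operatorname{aff}(S_0,x_n,a_j)$. In the same way $a_{j+1}\in\operatorname{aff}(S_0,x,b_j)$. So the whole chain lies in $\operatorname{aff}(S_0,x,x+v_n,a_1)$.

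Let $n\to\infty$. By (7) and compactness, the $k$-dimensional subspace $L=\operatorname{aff}(S_0,x,x+v,a_1)$ contains, for every $\tau\in J$, a point $a_\tau\in A_m$ with $t(a_\tau)=\tau$. By the rank bound again, every $z\in E\cap O$ with $t(z)=\tau$ lies in $\operatorname{aff}(S_0,x,a_\tau)\subset L$. Thus $L$ contains the portion
$$\{z\in E\cap O:\zeta(z)\ne0,\ t(z)\in\operatorname{int}J\}.$$
This is impossible for $k<d$. Hence every pair which has a flag has rank $d$.

(d) Let $O$ and $U$ run through countable bases. Let $G$ be the set of $x\in F\cap O$ lying on a member of $U$. Let $G'$ be the set of $x\in G$ which span a member of $U$ together with $d-1$ points of $E\cap O$. Both sets are open in $F$. Applying the conclusion of (c) to open subsets of $O$ shows that $G'$ is dense in $G$. Every point of $F_1$ outside the countably many nowhere dense sets $G\setminus G'$ is rich, and Baire's theorem finishes the proof. □

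PROOF OF THEOREM 3.2. (a) *Comparison of two tangent directions.* Fix a rich point $x$. There are sequences $x_n^i=x+r_n^iv_n^i$ in $E$, $i=1,2$, with $0<r_n^i\to0$ and unit vectors $v_n^i\to v_i$, where $v_1,v_2$ are linearly independent. Indeed, if the only limit directions were $\pm v$, then hyperplanes through $x$ nearly orthogonal to $v$ would meet $E$ only at $x$ within some fixed neighborhood, contrary to richness.

Write $(x_n^i)^*=x^*+\rho_n^iw_n^i$ with $\rho_n^i\ge0$ and $|w_n^i|=1$. Passing to subsequences, $w_n^i\to w_i$ and $\rho_n^i/r_n^i\to\lambda_i\in[0,\infty]$. We claim that $0<\lambda_i<\infty$ and that, for all $(S,a)\in E^{d-1}$,
$$\lambda_1[S^*,x^*,w_1,a^*]\,[S,x,v_2,a]=\lambda_2[S^*,x^*,w_2,a^*]\,[S,x,v_1,a].\tag{8}$$
Here $v_i$ and $w_i$ are lifted as directions.

By continuity it suffices to verify (8) at one point of each product of portions $O_1\times\dots\times O_{d-1}$. Shrink the $O_i$, and choose a neighborhood $O$ of $x$, so that throughout the product all four brackets are nonzero and $(S^*,a^*,b^*)$ is independent for every $b\in E\cap O$.

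By Lemma 3.1, some hyperplane through $x$ crosses continua $K_i\subset O_i$, $1\le i\le d-1$. By richness, one such hyperplane is spanned by $x$ and points $z_1,\dots,z_{d-1}\in E\cap O$. After a small displacement, the images of these $d$ points are independent. Pick $q_i\in K_i$ on this hyperplane for $i\le d-2$, and let $S=(q_1,\dots,q_{d-2})$. For some $b$ among the $z_i$, the tuple $(S^*,x^*,b^*)$ is independent.

Move $S$ slightly within $E^{d-2}$ to make it generic. Then Lemma 3.2 applies with $K=K_{d-1}$. Its part (a) provides $a$, $A_m$ and $B_m$, which do not depend on $i$.

Define $\xi^*,\eta^*,\zeta^*,s^*,t^*$ from $(S^*,x^*,b^*)$ as before. By (3), $\eta^*(a^*)=0$. By independence, $\zeta^*(a^*)\ne0$ and $s^*(a^*)\ne0$. The functionals $\eta$ and $\eta^*$ are nonzero multiples of $[S,x,\cdot\,,a]$ and $[S^*,x^*,\cdot\,,a^*]$. In particular, $\eta(v_i)\ne0$ and $\eta^*(w_i)\ne0$.

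For large $m$, the formula
$$f(t(z))=t^*(z^*),\qquad z\in A_m\cup B_m,$$
defines a function on $t(B_m)$, by (3). It is continuous by compactness. It is not constant on $t(A_m)$, since otherwise (3) would show that the portion $\{z\in E:\zeta(z)\ne0,\ t(z)\in\operatorname{int}t(A_m)\}$ is mapped into a hyperplane. Choose a compact interval $J_m\subset t(A_m)$ across which $f$ has difference quotient $\theta_m\ne0$.

Take the chains for $J_m$ and the sequence $x_n^i$. By (6) and (3), the tuple $(S^*,(x_n^i)^*,a_j^*,b_j^*)$ is dependent. Expansion (5), applied to the images, therefore gives
$$f(t(b_j))-f(t(a_j))=\rho_n^i\{-s^*(a^*)\eta^*(w_i)+e_j^*\},\tag{9}$$
with errors as in (7). The left sides of (7) and (9) telescope. Writing bars for averages over $j$, we obtain
$$\theta_m=\lim_n\ \frac{\rho_n^i}{r_n^i}\cdot\frac{-s^*(a^*)\eta^*(w_i)+\bar e^*}{-s(a)\eta(v_i)+\bar e}.$$
For large $m$, the modulus of the second factor stays away from $0$ and $\infty$ as $n\to\infty$. Hence $0<\lambda_i<\infty$. Letting $m\to\infty$ then gives
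$$\lim_m\theta_m=\frac{s^*(a^*)}{s(a)}\cdot\frac{\lambda_i\,\eta^*(w_i)}{\eta(v_i)}.$$
The left side does not depend on $i$. This proves (8).

(b) *Cross ratios are preserved.* For a dense set of $S\in E^{d-2}$, we have $[S,x,v_1,v_2]\ne0$ and $(S^*,x^*,x^*+w_1)$ independent. For such $S$ put $Z=(S,x)$, and define linear maps $\Lambda,\Lambda^*:\mathbf R^{d+1}\to\mathbf R^2$ by the components
$$\Lambda_i=[Z,v_i,\cdot\,],\qquad\Lambda_i^*=\lambda_i[Z^*,w_i,\cdot\,].$$
The map $\Lambda$ has rank two, and $\Lambda_1^*\neq0$. If $\Lambda_2^*=\kappa\Lambda_1^*$, then (8) would give $\Lambda_1^*(z^*)\,(\Lambda_2-\kappa\Lambda_1)(z)=0$ on $E$. But each factor is nonzero on a dense open subset of $E$. So $\Lambda^*$ also has rank two.

The kernels of $\Lambda$ and $\Lambda^*$ are thus spanned by the lifts of $Z$ and $Z^*$. By (8), $\Lambda^*(z^*)=\mu(z)\Lambda(z)$ for some scalar $\mu(z)$ whenever $z\in E\setminus\operatorname{aff}Z$. For such points it follows that
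$$[Z^*,y^*,z^*]=C\mu(y)\mu(z)[Z,y,z]$$
with a constant $C$. Consequently
$$[Z^*,a^*,b^*][Z^*,c^*,z^*][Z,a,c][Z,b,z]=[Z^*,a^*,c^*][Z^*,b^*,z^*][Z,a,b][Z,c,z].\tag{10}$$
By Lemma 3.3 and continuity, (10) holds for all $Z\in E^{d-2}\times F$ and all $a,b,c,z\in E$.

(c) *Conclusion.* Choose $p_0,\dots,p_d\in F$ with independent images. Let $z_i$ and $z_i^*$ be the barycentric coordinates of $z$ and $z^*$ relative to these points and their images. Choose $c\in E$ with all $c_i$ and $c_i^*$ nonzero, and put $\kappa_i=c_i^*/c_i$.

Apply (10) with $a=p_i$, $b=p_j$ and $Z$ consisting of the other $d-1$ chosen points. This gives
$$(c_i^*z_j^*-c_j^*z_i^*)\,c_jz_i=c_j^*z_i^*\,(c_iz_j-c_jz_i),$$
that is, $\kappa_iz_iz_j^*=\kappa_jz_jz_i^*$. Summing over $j$, we get $\kappa_iz_i=\ell(z)z_i^*$, where $\ell(z)=\sum_j\kappa_jz_j$. Some $z_i$ is nonzero, so $\ell(z)\ne0$. Hence $z_i^*=\kappa_iz_i/\ell(z)$ on $E$, and $\phi$ is projective. □

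## 4 Correspondences with the depth-based notion of "more scattered"

If $Q$ is carried by a hyperplane, then so are its trimmed regions, and $P\overset{sc}{\ge}Q$ for every $P$. With this understood, we first treat Oja's original notion.

**Theorem 4.1** *Let $d\ge2$. A map $\phi$ as in Definition 1.2 either is affine or has its image in a hyperplane. In both cases $P\overset{sc}{\ge}Q$.*

PROOF. Suppose that the image lies in no hyperplane. By Lemma 2.1(a) and Theorem 3.1, $\phi$ is projective on all of $\mathbf R^d$. Its denominator has no zero, so it is a constant, which we may take positive. By (1), this constant is at least $1$. Now apply Theorem 2.1. □

**Remarks 4.1** The restriction $d\ge2$ is needed. Let $P$ put masses $1/4,1/2,1/4$ at $-1,0,1$, and let $\phi(x)=|x|$. Then $D^{2/5}(P)=\{0\}$, whereas $D^{2/5}(Q)=[0,1]$. □

For the almost sure notion, consider the following conditions.

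**C1:** The support of $P$ is connected.

**C2:** $P$ is not carried by countably many rectifiable curves.

**C3:** $Q$ gives mass zero to every hyperplane.

**Theorem 4.2** *Let $d\ge2$. Assume either that C1–C3 hold, or that the support of $P$ is the closure of a connected open set. Then*
$$P\overset{as}{\ge}Q\quad\Longrightarrow\quad P\overset{sc}{\ge}Q.$$
*If moreover $Q$ is not carried by a hyperplane, then $P\overset{as}{\ge}Q$ holds if and only if $Q$ is the image of $P$ under a projective map with $\ell\ge1$ on the support of $P$. In that case the trimmed regions and their volumes are related by (2).*

PROOF. In view of Theorem 2.1, it suffices to produce the projective map when $P\overset{as}{\ge}Q$ and $Q$ is not carried by a hyperplane. Let $E$ and $\phi$ be as in Lemma 2.1(b). Then (3) holds. If $E$ is the closure of a connected open set, Theorem 3.1 shows that $\phi$ is projective.

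Under C1–C3 we verify the hypotheses of Theorem 3.2. Every nonempty open subset of a metric continuum contains a continuum; see Nadler (1992, Corollary 5.5). Applied to the closure of $E$ in $\mathbf R^d\cup\{\infty\}$, this gives $1^o$.

Next, choose a countable union $N$ of rectifiable curves with the largest possible $P$-measure. By C2, the restriction $P_0$ of $P$ to the complement of $N$ is nonzero. By maximality, $P_0$ vanishes on every rectifiable curve. Its support $F$ therefore satisfies $2^o$. Every portion of $E$ or $F$ has positive $P$-measure, so C3 gives $3^o$. Thus $\phi$ is again projective.

In either case $\ell$ has no zero on the connected set $E$, so we may take $\ell>0$ there. By (1), $\ell(x_0)\cdots\ell(x_d)\ge1$ for all independent $x_0,\dots,x_d\in E$. Such tuples exist in every portion of $E$, and so $\ell\ge1$ on $E$. □

**Corollary 4.1** *Under either assumption of Theorem 4.2, suppose that $P\overset{as}{\ge}Q$ and that $\Delta(D^\alpha(P))=\Delta(D^\alpha(Q))>0$ for a single $\alpha>0$. Then $Q$ is the image of $P$ under a volume-preserving affine map.*

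PROOF. Here $Q$ is not carried by a hyperplane, so (2) holds. Since $D^\alpha(P)$ is bounded, equality forces $\ell=1$ on a set of positive volume. Hence $\ell\equiv1$. □

**Remarks 4.2** (1) Conditions C1 and C2 admit singular distributions. Examples are the uniform distribution on a sphere in $\mathbf R^d$ for $d\ge3$, normalized area on a compact connected smooth surface in any dimension, and the natural measure on the von Koch curve.

(2) A projective map sends simplices in $\{\ell>0\}$ onto simplices. So (2), and with it Theorems 4.1 and 4.2, also hold for the simplicial depth of Liu (1990). □

Our last result shows that each of C1–C3 is needed. In particular, a density and a connected support for $P$ do not suffice.

**Theorem 4.3** *For each $d\ge2$ and each of C1–C3, there are compactly supported $P$ and $Q$ which satisfy the other two conditions and for which*
$$P\overset{as}{\ge}Q,\qquad D^{2/5}(P)=\emptyset,\qquad\Delta(D^{2/5}(Q))>0.$$
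*When C1 or C3 is the omitted condition, $P$ can be taken absolutely continuous.*

PROOF. In each example $\mathbf R^d$ will be covered by closed halfspaces of $P$-mass less than $2/5$, so that $D^{2/5}(P)=\emptyset$.

Also, $Q$ will be symmetric about $0$, with mass at most $1/10$ on each hyperplane. This makes $D^{2/5}(Q)$ a neighborhood of $0$. For otherwise there would be $y_n\to0$ and unit vectors $u_n\to u$ with $Q\{y:\langle u_n,y-y_n\rangle\ge0\}<2/5$. Fatou's lemma would give $Q\{y:\langle u,y\rangle>0\}\le2/5$, whereas this mass is at least $9/20$.

(a) *Omitting C1.* Let $e_1,e_2$ be the first two coordinate vectors. Let $W$ have mass $1/6$ on each of two balls about $\pm e_1$ and mass $1/3$ on each of two balls about $\pm e_2$. The balls have the same small radius, and the mass is uniform on each. Put
$$X=W/(1+2W_1),\qquad Y=4^{-(d+1)/d}\,W.$$
Both laws are absolutely continuous. Since $|1+2W_1|\le4$, formula (1) gives $P\overset{as}{\ge}Q$.

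The law $P$ has masses $1/6,1/6,1/3,1/3$ near $e_1/3,e_1,e_2,-e_2$. The three halfspaces $\{x_1\ge1/5\}$ and $\{\pm x_2-x_1\ge-1/5\}$ cover $\mathbf R^d$, and each has mass $1/3$.

(b) *Omitting C2.* On $[-1,1]$ define
$$\gamma(t)=(t,t^2,\dots,t^d),\qquad\psi(t)=\delta\,(t,t^3,\dots,t^{2d-1}).$$
An alternating polynomial is divisible by the Vandermonde determinant. So for small $\delta>0$,
$$|[\psi(t_0),\dots,\psi(t_d)]|\le\prod_{i<j}|t_i-t_j|=|[\gamma(t_0),\dots,\gamma(t_d)]|.\tag{11}$$
Choose a symmetric set of $d+1$ points $u_0,\dots,u_d$ in $[-1,1]$. Let $V$ have a positive even density on $[-1,1]$, with nearly all its mass divided equally among very small neighborhoods of the $u_i$. Put $X=\gamma(V)$ and $Y=\psi(V)$.

Then C1 holds, and (11) gives $P\overset{as}{\ge}Q$. A hyperplane meets the curve $\psi$ in at most $2d-1$ points, so C3 holds. In barycentric coordinates relative to the $\gamma(u_i)$, the halfspaces $\{x_i\ge1/(d+1)\}$ cover $\mathbf R^d$. Each has mass close to $1/(d+1)\le1/3$.

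(c) *Omitting C3.* Let $C\subset[-1,1]$ be a symmetric Cantor set containing $0$ and $\pm1$, every portion of which has positive Lebesgue measure. The closures $I_j$ of its bounded gaps are disjoint, and their union is dense in $[-1,1]$. The function $g(t)=\int_0^t\mathbf 1_C$ is odd and $1$-Lipschitz. It takes distinct constant values $g_j$ on the $I_j$.

Choose the points $u_i$ of (b) in $C$. Every neighborhood of $u_i$ contains infinitely many $I_j$. So we can give the intervals positive probabilities, symmetric under reflection and each at most $1/(20d)$, with nearly all the mass divided equally among very small neighborhoods of the $u_i$. Select $j$ with these probabilities, take $X$ uniform on the convex hull of $\gamma(I_j)$, and put $Y=\psi(g_j)$.

Then $P$ is absolutely continuous. Its support is the closure of a union of convex sets, each meeting the curve $\gamma([-1,1])$, and it contains that curve. Hence it is connected. The halfspaces of (b) again have mass less than $2/5$. The law $Q$ is symmetric and gives mass at most $1/10$ to each hyperplane.

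It remains to compare volumes for $d+1$ copies, with indices $j_0,\dots,j_d$. If two indices agree, the $Y$-simplex is degenerate. Otherwise $[X_0,\dots,X_d]$ is a convex combination of determinants $[\gamma(t_0),\dots,\gamma(t_d)]$ with $t_i\in I_{j_i}$. These all have the same sign, and each has modulus at least $\prod_{i<k}|g_{j_i}-g_{j_k}|$. By (11), this product is at least $|[Y_0,\dots,Y_d]|$. Thus $P\overset{as}{\ge}Q$. □

**Remarks 4.3** Connectedness serves two purposes in Theorem 4.2. It supplies small continua, and it fixes the sign of $\ell$. For the second purpose it is enough that no hyperplane disjoint from the support separates it. We do not know whether this weaker condition can replace C1. □
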